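# Sharper zooming bounds for reinforcement learning in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ episodes of reinforcement learning with horizon $H$ in a metric space on which $Q^\star$ is Lipschitz. The best known adaptive regret bound is $\tilde O(H^{5/2}K^{\frac{z+1}{z+2}})$, where $z$ is the zooming dimension. We reduce the horizon factor to $H^{1+\frac1{z+2}}$. We also replace $z$ by a dimension that is no larger and can be zero on a state space of any dimension. The same algorithm attains the optimal exponent of $K$ under a margin condition. When the transitions are also Lipschitz, a variant has regret $\tilde O(HK^{\frac{z+1}{z+2}})$ for $K\ge H^{2z+4}$, which is optimal in both $H$ and $K$.

## 1 Introduction

An agent in a continuous environment may never see the same state twice, so it must generalize across states and actions. A weak assumption that permits this is that the optimal action-value function $Q^\star$ is Lipschitz in a known metric. Worst-case regret is then governed by the dimension of the whole space, and one would like to do better on easy instances.

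Cao and Krishnamurthy (2020) showed that this is possible. The corrected version of their paper proves regret $\tilde O(H^{\frac52+\frac1{2z+4}}K^{\frac{z+1}{z+2}})$, where the *zooming dimension* $z$ measures the set of near-optimal state-action pairs. Sinclair, Banerjee and Yu (2023) obtain the horizon factor $H^{5/2}$, against a lower bound that is linear in $H$.

Besides this gap in $H$, both results share a second limitation. Every state has an optimal action, so on a product space $z$ is at least the dimension of the state space. The bounds therefore pay for states that no good policy visits, and for states where the best action is obvious. Sinclair et al. (2023) leave the first of these issues to future work.

**Our contribution.** We give one algorithm that, assuming only that $Q^\star$ is Lipschitz, improves these results in three ways.

1. The horizon factor drops to $H^{1+\frac1{z+2}}$.
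2. The dimension $z$ discounts states that can be reached only by giving up reward. This can lower the rate from $K^{\frac{d+1}{d+2}}$ to $\sqrt K$ on a $d$-dimensional state space.
3. States with a clearly best action are also discounted. With finitely many actions and margin exponent $\beta$, the rate is $K^{1-\frac{1+\beta}{d+2}}$, and this exponent is optimal.

In the standard model with Lipschitz transitions, a second algorithm removes the remaining factor $H^{\frac1{z+2}}$ from the leading term and matches the lower bound.

Our algorithms never decide when to refine a partition. They run Q-learning in every cell of a fixed hierarchy and intersect the resulting confidence intervals. We prove that this competes with all partitions drawn from the hierarchy simultaneously. The zooming then takes place in the analysis, where the instance is known.

## 2 Preliminaries

The MDP has states $\mathcal S$, at least two actions $\mathcal A$, and horizon $H$. Write $\mathcal Y=\mathcal S\times\mathcal A$. At stage $h$, the pair $y_h=(x_h,a_h)$ produces a random reward $R_h\in[0,1]$ and a next state $x_{h+1}$. For a function $W$ on $\mathcal S$, let
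$$P_hW(y)=\mathbb E[W(x_{h+1})\mid y_h=y],\qquad T_hW(y)=\mathbb E[R_h\mid y_h=y]+P_hW(y).$$
Then $V^\star_{H+1}=0$, $Q_h^\star=T_hV^\star_{h+1}$ and $V_h^\star(x)=\max_aQ^\star_h(x,a)$. We assume the maxima are attained and make the usual measurability assumptions.

Before episode $k$ the agent picks a policy $\pi_k$. An adversary who has seen the past picks a distribution $\nu_k$ from a family $\mathcal N$, and $x_1^k\sim\nu_k$. The agent does not know $\mathcal N$. Taking all point masses gives the adversarial initial states of the earlier papers. We bound
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi_k}\big)(x_1^k),$$
where $V^\pi$ is the value of $\pi$. Throughout, $\delta\in(0,1)$ and $\iota=\log(16HK^3/\delta)$.

### 2.1 Metric spaces

Let $(\mathcal Y,D)$ be a totally bounded metric space of diameter $d_{\max}$, and put $\sigma=1+d_{\max}$. An *$r$-packing* is a set of points at mutual distance at least $r$. The largest size of an $r$-packing of $Z$ is $N_r^{\rm pack}(Z)$. A *scale* is a number $\sigma2^{-j}$ with integer $j\ge0$, and all sums over $r$ range over scales.

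We fix a hierarchy of partitions. Let $J=\lceil\log_2K\rceil$. For $0\le j\le J$, choose a maximal $\sigma2^{-j}$-packing of $\mathcal Y$, and call its points the level-$j$ *centers*. Link each point of $\mathcal Y$ to a nearest level-$J$ center, and each level-$j$ center to a nearest level-$(j-1)$ center.

A level-$j$ *cell* $B$ is a nonempty set consisting of all points whose chain of links passes through a given level-$j$ center. Its scale is $r(B)=\sigma2^{-j}$. The cells form a tree with root $\mathcal Y$. Summing the lengths of the links shows that every point of $B$ is within $2r(B)$ of its center, so $\operatorname{diam}(B)\le4r(B)$. A *pruning* is a partition of $\mathcal Y$ into cells, possibly from different levels.

### 2.2 Main assumptions

**Assumption 1.** Each $Q_h^\star$ is 1-Lipschitz with respect to $D$.

A known Lipschitz constant $L$ is handled by replacing $D$ with $LD$. The assumption confines $R_h+V_{h+1}^\star(x_{h+1})$ to an interval of length $\sigma$. Part of our gain in $H$ comes simply from using this range in place of $H$.

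The next assumption is used only in Theorem 2.

**Assumption 2.** There is a known metric $D_{\mathcal S}$ on $\mathcal S$, of diameter at most $d_{\max}$, for which each $V_h^\star$ is 1-Lipschitz. Moreover, $T_hW$ is 1-Lipschitz for $D$ whenever $W$ is 1-Lipschitz for $D_{\mathcal S}$.

This covers the usual Lipschitz MDP. There, for a metric $\rho=\rho_{\mathcal S}+\rho_{\mathcal A}$, the mean rewards are $\lambda_r$-Lipschitz and the transitions are $\lambda_p$-Lipschitz in 1-Wasserstein distance. If $L$ is a Lipschitz constant for $V^\star$, take $D_{\mathcal S}=L\rho_{\mathcal S}$ and $D=\max\{L,\lambda_r+\lambda_pL\}\rho$.

### 2.3 Related work

We borrow four ideas from the tabular setting.

- The learning rate and its summation argument are due to Jin et al. (2018).
- Dann et al. (2021) extended the clipping method of Simchowitz and Jamieson (2019) to thresholds whose expected sum is dominated by that of the gaps. Our Definition 2 is a policy-independent form of their condition.
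- Bootstrapping across states whose optimal action is known is due to Xu, Ma and Du (2021). Their analysis was repaired by Zhang, Zheng and Xue (2025).
- Variance reduction by a reference value function follows Zhang, Zhou and Ji (2020).

In metric spaces, the closest results under Assumption 1 are the two discussed in the introduction. For a fixed aggregation into $M$ classes with error $\epsilon$, Dong, Van Roy and Zhou (2019) prove regret $\tilde O(\sqrt{H^5MK}+\epsilon HK)$. Tuning $\epsilon$ gives $H^{1+\frac3{d+2}}K^{\frac{d+1}{d+2}}$ in the covering dimension $d$.

For Lipschitz MDPs with state dimension $d_{\mathcal S}$, the model-based method of Sinclair et al. (2023) has horizon factor $H^{3/2}$, with a suboptimal exponent of $K$ when $d_{\mathcal S}>2$. Long, Li and Wu (2026) obtain $H^{1+\frac1{d+2}}K^{\frac{d+d_{\mathcal S}}{d+d_{\mathcal S}+1}}$. We know of no earlier bound that is optimal in both $H$ and $K$.

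In bandits, zooming originates with Kleinberg, Slivkins and Upfal (2019) and, with contexts, Slivkins (2014). Updating every cell along a branch of a tree appears in Bubeck et al. (2011). Margin rates for contextual bandits are due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013). Hu, Kallus and Uehara (2021) study margins in offline reinforcement learning.

## 3 Main results

We first define the quantities that appear in the bounds.

**Definition 1 (Gap and margin).** Let $\mathrm{gap}_h(x,a)=V_h^\star(x)-Q_h^\star(x,a)$. The *margin* of a state is its second smallest gap,
$$\mu_h(x)=\inf_{a\ne a'}\max\{\mathrm{gap}_h(x,a),\mathrm{gap}_h(x,a')\}.$$

The suboptimality of a policy equals the expected sum of the gaps along its trajectory. We allow this sum to be redistributed.

**Definition 2 (Surrogate).** Functions $f_h:\mathcal Y\to[0,\sigma]$, $h\le H$, form a *surrogate* if, for every policy $\pi$ and every $\nu\in\mathcal N$,
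$$\mathbb E^{\pi,\nu}\sum_hf_h(y_h)\le\mathbb E^{\pi,\nu}\sum_h\mathrm{gap}_h(y_h).$$

**Definition 3 (Near-optimal set).** For nonnegative functions $g=(g_h)$, let $Z_{h,r}(g)$ consist of the points within distance $6r$ of some $y$ with $g_h(y)\le512r$. Put
$$N_r(g)=\sum_hN_r^{\rm pack}(Z_{h,r}(g)),\qquad p_r(g)=\sup_{\pi,\ \nu\in\mathcal N}\ \sum_h\mathbb P^{\pi,\nu}\big(g_h(y_h)\le256r\big)\le H.$$

**Definition 4 (Surrogate dimension).** An instance has *surrogate dimension at most $z$*, with constant $c$, if some surrogate $f$ satisfies $N_r(f)\le cHr^{-z}$ at every scale.

The gap is itself a surrogate, so the zooming dimension is always an admissible $z$ in the setting of Cao and Krishnamurthy. Indeed, their bound involves a doubling constant $\Lambda$, so that every ball is covered by $\Lambda$ balls of half its radius. The balls of radius $518r$ around a maximal $512r$-packing of $\{\mathrm{gap}_h\le512r\}$ cover $Z_{h,r}(\mathrm{gap})$. Hence
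$$N_r^{\rm pack}(Z_{h,r}(\mathrm{gap}))\le\Lambda^{11}N^{\rm pack}_{512r}(\{\mathrm{gap}_h\le512r\}).$$
The last packing number is at most their zooming number at radius $512r$.

**Example.** Let $\mathcal S=\mathcal A=[0,1]^d$ with the sup metric. Suppose there are sets $M_h\subset\mathcal S$, with $x_1\in M_1$, and constants $0\le\gamma<1\le\kappa$ such that
$$\mathbb E[\operatorname{dist}(x_{h+1},M_{h+1})\mid y_h]\le\gamma\operatorname{dist}(x_h,M_h)+\kappa\,\mathrm{gap}_h(y_h).$$
Summing over $h$ shows that $f_h(x,a)=\frac12\mathrm{gap}_h(x,a)+\frac{1-\gamma}{2\kappa}\operatorname{dist}(x,M_h)$ is a surrogate. Only states within $O(r)$ of $M_h$ are then counted.

For instance, take a fixed start $x_1=a_0^\star$, dynamics $x_{h+1}=a_h$, and mean rewards $1-\|a-a_h^\star\|_\infty$. The zooming dimension is at least $d$. The choice $M_h=\{a_{h-1}^\star\}$, $\gamma=0$, $\kappa=1$ gives surrogate dimension $0$.

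**Theorem 1.** *Suppose Assumption 1 holds. Fix a surrogate $f$ and a scale $r_0$, and let $(g,m)$ be either $(f,1)$ or $(f+\frac{\mu}{3H},H)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\le C\Big(Kr_0\,p_{r_0}(g)+m\sigma^2H\iota\sum_{r\ge r_0}\frac{N_r(g)}r\Big),$$
*where $C$ is an absolute constant.*

The algorithm does not depend on $f$, $r_0$ or the choice of $(g,m)$, so these may be optimized for the instance. Below, $\tilde O$ hides logarithms and, as in earlier work, treats $\sigma$, $c$, the dimensions and a finite $|\mathcal A|$ as constants.

**Corollary 1.** *If the surrogate dimension is at most $z$, then with probability at least $1-\delta$ Algorithm 1 has regret $\tilde O\big(H^{1+\frac1{z+2}}K^{\frac{z+1}{z+2}}\big)$.*

**Corollary 2 (Margin).** *Let $\mathcal S=[0,1]^d$, let $\mathcal A$ be finite, and let Assumption 1 hold for $D=\max\{\|x-x'\|_\infty,\mathbf 1[a\ne a']\}$. Suppose each $x_h$ has density at most $c$ under every policy and every $\nu\in\mathcal N$. Suppose also that for some $\beta\in(0,1]$,*
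$$\operatorname{vol}\{x:\mu_h(x)\le s\}\le cs^\beta\qquad\text{for all }h\text{ and }s>0.\tag{1}$$
*Then with probability at least $1-\delta$ Algorithm 1 has regret $\tilde O\big(H^{3+\beta}K^{1-\frac{1+\beta}{d+2}}\big)$.*

Lipschitz transitions allow us to save a further factor of $H$ in the main sum.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix a surrogate $f$ and a scale $r_0$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}(K)\le C\Big(Kr_0\,p_{r_0}(f)+\sum_{r\ge r_0}N_r(f)\Big(\frac{\sigma^2\iota}r+\sigma H^2\iota^2\Big)\Big).$$
*If the surrogate dimension is at most $z$, this gives $\tilde O\big(HK^{\frac{z+1}{z+2}}+H^3K^{\frac z{z+2}}\big)$. The first term dominates when $K\ge H^{2z+4}$.*

For comparison we record a lower bound. It uses $H$ copies of a construction in the style of Rigollet and Zeevi (2010), and for $\beta=0$ its rate is the one stated by Sinclair et al. (2023).

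**Proposition 1.** *Fix an integer $d\ge1$, $\beta\in[0,1]$, $H$, $K$ and any algorithm. There is an instance on $[0,1]^d$ with two actions and uniformly distributed states, satisfying Assumptions 1 and 2 and condition (1) with $c=16d+4$, on which*
$$\mathbb E\,\mathrm{Reg}(K)\ge2^{-d-8}HK^{1-\frac{1+\beta}{d+2}}.$$

Some remarks follow.

- **Optimality.** Taking $\beta=0$ shows that, for integer $z\ge1$, the leading term of Theorem 2 is optimal up to logarithms, and Corollary 1 is within $H^{\frac1{z+2}}$ of optimal. The exponent of $K$ in Corollary 2 is also optimal.
- **Comparison.** Unlike the theorem of Cao and Krishnamurthy, Theorem 1 has no doubling constant and needs no separate continuity assumption on $V^\star$. With $g=\mathrm{gap}$, it uses gaps of order $r$ at scale $r$, whereas theirs admits gaps of order $Hr$.
- **Realized rewards.** Their regret subtracts realized rewards rather than $V_1^{\pi_k}$. Our theorems hold for that version after adding $\sigma\sqrt{HK\iota}$ (Appendix A.3). This leaves the rates in Corollary 1 and Theorem 2 unchanged.
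- **Logarithmic regret.** If all margins are bounded away from zero, then $N_r(g)=p_r(g)=0$ at small scales for $g=\mu/(3H)$. The regret is then logarithmic in $K$, even with continuous states and adversarial starts.

## 4 Algorithm

Cells *issue* upper and lower bounds on $Q_h^\star$. At the start of episode $k$, let $\overline Q_h^k(y)$ be the minimum of $H$ and all upper bounds issued so far at stage $h$ by cells containing $y$. Likewise, let $\underline Q_h^k(y)$ be the maximum of $0$ and all such lower bounds. Both functions take finitely many values. Define
$$\overline V_h^k(x)=\max_a\overline Q_h^k(x,a),\qquad\underline V_h^k(x)=\max_a\underline Q_h^k(x,a),$$
with both equal to zero at stage $H+1$. An action $a$ *survives* at $x$ if $\overline Q_h^k(x,a)\ge\underline V_h^k(x)$.

Bounds are produced in two *modes*, which run side by side. Each mode bootstraps at certain steps $(k,h)$, called its *stops*.

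- In the *short* mode every step is a stop, and $m=1$.
- In the *long* mode a step is a stop unless exactly one action survives at $x_h^k$, and $m=H$.

For each stage, cell and mode we keep a counter $t$ and two averages $\overline q,\underline q$, all initially zero. Let
$$\alpha_t=\frac{H+1}{H+t},\qquad b_t=\sigma\sqrt{mH\iota/t}.$$

**Algorithm 1 (Multiscale Q-learning).** In episode $k$:

1. At each stage $h$, play a surviving action that maximizes $(2\overline Q_h^k-\underline Q_h^k)(x_h^k,\cdot)$. Break ties by a fixed rule, and play a fixed action if none survives.
2. After the episode, consider each mode and each of its stops $(k,h)$. Let $\tau$ be the stage of that mode's next stop in the episode, or $H+1$ if there is none. Form the targets
$$\overline Y=\sum_{h'=h}^{\tau-1}R_{h'}^k+\overline V_\tau^k(x_\tau^k),\qquad\underline Y=\sum_{h'=h}^{\tau-1}R_{h'}^k+\underline V_\tau^k(x_\tau^k).$$
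3. For that stop, in each of the $J+1$ cells $B$ containing $y_h^k$, increase $t$ by one and set
$$\overline q\leftarrow(1-\alpha_t)\overline q+\alpha_t\overline Y,\qquad\underline q\leftarrow(1-\alpha_t)\underline q+\alpha_t\underline Y.$$
The cell issues the upper bound $\overline q+b_t+4r(B)$ and the lower bound $\underline q-b_t-4r(B)$.

The second algorithm uses upper bounds only.

**Algorithm 2 (Variance-reduced variant).** Play greedily with respect to $\overline Q_h^k$, and let $\eta=1/(8H)$. After each episode, every visited cell issues a bound as follows.

Suppose $B$ has been visited at stage $h$ in episodes $k_1<\dots<k_t$, with rewards $R_i$ and next states $x_i'$. Let
$$W_i(x)=\inf_{x'}\big\{\overline V_{h+1}^{k_i}(x')+D_{\mathcal S}(x,x')\big\},\qquad u=\lceil t/2\rceil,\qquad v=\lceil(1-\eta)t\rceil.$$
With $c_t=\sigma\sqrt{\iota/t}+2\sigma\iota/(\eta^2t)$, the cell issues
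$$U_t=\operatorname*{avg}_{u\le i\le t}\big(R_i+W_u(x_i')\big)-(1-\eta)\operatorname*{avg}_{v\le i\le t}(W_u-W_v)(x_i')+c_t+12r(B).$$

## 5 Proof sketch

We outline the argument here and give complete proofs in the appendix.

The analysis of Jin et al. (2018) needs each sample to carry total weight at most $1+1/H$. Passing data from a parent cell to its children breaks this property, which is why Cao and Krishnamurthy introduce a buffering phase. Our algorithm also reuses samples across levels. However, $\overline Q$ is a minimum and $\underline Q$ is a maximum, so the analysis may ignore every cell outside one pruning. Within a pruning, each sample belongs to exactly one cell.

Define the total gap and the *excess* of a step by
$$G=\sum_{k,h}\mathrm{gap}_h(y_h^k),\qquad E_h^k=(2\overline Q_h^k-\underline Q_h^k)(y_h^k)-V_h^\star(x_h^k).$$
Given prunings $\mathcal P_1,\dots,\mathcal P_H$, let $B_h^k$ be the cell of $\mathcal P_h$ containing $y_h^k$.

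**Lemma 1 (Oracle inequality).** *With probability at least $1-\delta/4$, the following holds for Algorithm 1. Every excess is nonnegative, and $\mu_h(x_h^k)\le3E_h^k$ at every long-mode stop. Moreover, for both modes and all prunings,*
$$G+\frac1{H+1}\sum_{\rm stops}E_h^k\le128\sum_{\rm stops}r(B_h^k)+134\,m\sigma^2H\iota\sum_h\sum_{B\in\mathcal P_h}\frac1{r(B)}.$$

To obtain Theorem 1, we refine each cell until $128r(B)\le g_h/2$ on it or its scale reaches $r_0$. The surrogate part of $g$ then costs about $G/2$, which is absorbed on the left. In the long mode, the margin part of $g$ is absorbed by the excesses.

The index $2\overline Q-\underline Q$ makes both absorptions possible. It is optimistic and linear in the two bounds, so it obeys a recursion from which the gap is subtracted at every stop. It also favors wide intervals, so a small excess forces every surviving action to be nearly optimal.

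**Remarks on Assumption 2.** The rate $\alpha_t$ effectively keeps only the last $t/H$ samples, which inflates the variance by a factor of $H$. Algorithm 2 uses half of the samples for an old value function and a short window for the correction. The two windows contain different points of the cell. Assumption 2 ensures that the old value function has nearly the same backup at all of them.

## 6 Discussion

Competing with every pruning separates estimation from geometry. It yields a smaller horizon factor and a dimension that can lie below that of the state space.

Three questions remain open. Under Assumption 1 alone, we do not know whether the factor $H^{\frac1{z+2}}$ is necessary. We show that Theorem 2 is optimal only for $K\ge H^{2z+4}$. Finally, the power of $H$ in Corollary 2 does not match the lower bound, and condition (1) counts exact ties, which the bandit margin condition excludes.

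## References

- S. Bubeck, R. Munos, G. Stoltz, C. Szepesvári. X-armed bandits. *JMLR*, 2011.
- T. Cao, A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. *NeurIPS*, 2020. Corrected version: arXiv:2006.10875.
- C. Dann, T. Marinov, M. Mohri, J. Zimmert. Beyond value-function gaps: improved instance-dependent regret bounds for episodic reinforcement learning. *NeurIPS*, 2021.
- S. Dong, B. Van Roy, Z. Zhou. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
- Y. Hu, N. Kallus, M. Uehara. Fast rates for the regret of offline reinforcement learning. arXiv:2102.00479, 2021.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.
- R. Kleinberg, A. Slivkins, E. Upfal. Bandits and experts in metric spaces. *JACM*, 2019.
- K. Long, Y. Li, X. Wu. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.
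- V. Perchet, P. Rigollet. The multi-armed bandit problem with covariates. *Annals of Statistics*, 2013.
- P. Rigollet, A. Zeevi. Nonparametric bandits with covariates. *COLT*, 2010.
- M. Simchowitz, K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019.
- S. Sinclair, S. Banerjee, C. L. Yu. Adaptive discretization in online reinforcement learning. *Operations Research*, 2023. arXiv:2110.15843.
- A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.
- H. Xu, T. Ma, S. Du. Fine-grained gap-dependent bounds for tabular MDPs via adaptive multi-step bootstrap. *COLT*, 2021.
- H. Zhang, Z. Zheng, L. Xue. Q-learning with fine-grained gap-dependent regret. arXiv:2510.06647, 2025.
- Z. Zhang, Y. Zhou, X. Ji. Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*, 2020.

## A Appendix

### A.1 Learning rate and concentration

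Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. After $t$ updates, $\overline q=\sum_{i\le t}\alpha_t^i\overline Y_i$, and likewise for $\underline q$.

**Lemma 2 (Jin et al., 2018, Lemma 4.1 and the identity preceding it).** *For $t,i\ge1$,*
$$\sum_{j=1}^t\alpha_t^j=1,\qquad\sum_{j=1}^t(\alpha_t^j)^2\le\frac{2H}t,\qquad\sum_{s\ge i}\alpha_s^i=1+\frac1H.$$

**Lemma 3.** *Each of the following holds with probability at least $1-2e^{-\iota}$.*

*(a) Let $\xi_i$ be martingale differences, each confined to a predictable interval of length $\sigma$. If $w_i$ are predictable and $\sum w_i^2\le s$ for a constant $s$, then $|\sum w_i\xi_i|\le\sigma\sqrt{s\iota/2}$.*

*(b) Let $X_i\in[0,b]$ be adapted, with conditional means $\bar X_i$, and let $\epsilon\in(0,1]$. Then $|\sum(X_i-\bar X_i)|\le\epsilon\sum\bar X_i+b\iota/\epsilon$.*

*Proof.* By Hoeffding's lemma, $\exp(\lambda\sum w_i\xi_i-\lambda^2\sigma^2\sum w_i^2/8)$ is a supermartingale. Markov's inequality with the optimal $\pm\lambda$ gives (a).

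For (b), use $e^x\le1+x+x^2$ on $[-1,1]$, and bound the conditional variance of $X_i$ by $b\bar X_i$. For $\lambda=\pm\epsilon/b$, this shows that $\exp(\lambda\sum(X_i-\bar X_i)-\lambda^2b\sum\bar X_i)$ is a supermartingale. Apply Markov's inequality again. ∎

### A.2 The oracle inequality

The variables $\xi_h^k=R_h^k+V_{h+1}^\star(x_{h+1}^k)-Q_h^\star(y_h^k)$, in time order, satisfy the hypothesis of Lemma 3(a). For $h<\tau\le H+1$, telescoping gives
$$\sum_{h'=h}^{\tau-1}R_{h'}^k+V_\tau^\star(x_\tau^k)=Q_h^\star(y_h^k)+\sum_{h'=h}^{\tau-1}\xi_{h'}^k-\sum_{h<h'<\tau}\mathrm{gap}_{h'}(y_{h'}^k).\tag{2}$$

For a given mode, stage $h$ and cell $B$, let $k_1<k_2<\cdots$ be the episodes with a stop in $B$ at stage $h$. Let $\tau_i$ be the corresponding values of $\tau$, and put $\Xi_i=\sum_{h\le h'<\tau_i}\xi_{h'}^{k_i}$.

**Lemma 4.** *With probability at least $1-\delta/4$, we have $|\sum_{i\le t}\alpha_t^i\Xi_i|\le b_t$ for every mode, stage, cell and attained count $t$.*

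*Proof.* Fix the mode, $h$, $t$, a level $j$ and an episode $k_0$. Let $B$ be the level-$j$ cell containing $y_h^{k_0}$, and count its stops from episode $k_0$ onward.

Give $\xi_{h'}^k$ the weight $\alpha_t^i$ if $k=k_i$ for some $i\le t$ and $h\le h'<\tau_i$, and weight zero otherwise. This weight is known once $y_{h'}^k$ is chosen, so it is predictable. Since $\tau_i-h\le m$, the squared weights sum to at most $2mH/t$. Lemma 3(a) gives the bound $b_t$.

Since $J+1\le K$, there are at most $2HK^3$ choices to union bound over. Every updated cell is covered by taking $k_0$ to be the episode of its first stop. ∎

For the rest of this subsection we work on the event of Lemma 4.

**Lemma 5.** *For all $k$ and $h$, $\underline Q_h^k\le Q_h^\star\le\overline Q_h^k$. In either mode, every step that is not a stop has zero gap.*

*Proof.* The inequalities hold for $k=1$. Suppose they hold through episode $k$. In these episodes an optimal action $a^\star$ always survives, since $\overline Q(x,a^\star)\ge V^\star(x)\ge\underline V(x)$. A sole survivor is therefore optimal, and steps that are not stops have zero gap.

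Now (2) gives $\underline Y_i\le Q_h^\star(y_h^{k_i})+\Xi_i\le\overline Y_i$ for all targets formed so far. Average with the weights $\alpha_t^i$, and use Lemma 4 and $\operatorname{diam}(B)\le4r(B)$. Every issued bound is then valid on its whole cell, which proves the inequalities for episode $k+1$. ∎

**Lemma 6.** *At every step,*
$$0\le(2\overline V_h^k-\underline V_h^k-V_h^\star)(x_h^k)\le E_h^k,\tag{3}$$
*and every surviving action has gap at most $3E_h^k$.*

*Proof.* We omit the indices and the state. The first inequality follows from Lemma 5. A maximizer $a^+$ of $\overline Q$ survives, so the selection rule gives
$$V^\star+E\ge2\overline Q(a^+)-\underline Q(a^+)\ge2\overline V-\underline V.$$
This proves (3). Since $\overline V\ge V^\star$, it also gives $\underline V\ge V^\star-E$. For any survivor $a$, the selection rule now yields
$$Q^\star(a)\ge\underline Q(a)\ge2\overline Q(a)-V^\star-E\ge2\underline V-V^\star-E\ge V^\star-3E.\qquad∎$$

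**Proof of Lemma 1.** At a long-mode stop at least two actions survive. The claims about excesses and margins therefore follow from Lemma 6.

Set $E_{H+1}^k=0$. Fix a mode and a cell $B\in\mathcal P_h$ of scale $r$ with $n$ stops. At each of them,
$$E_h^k+\mathrm{gap}_h(y_h^k)=(2\overline Q_h^k-\underline Q_h^k-Q_h^\star)(y_h^k).$$
At the first stop this is at most $2H$. By (2), (3) and Lemma 5,
$$2\overline Y_i-\underline Y_i\le Q_h^\star(y_h^{k_i})+\Xi_i+E_{\tau_i}^{k_i}.$$
For $k=k_{t+1}$ with $t\ge1$, we use the bounds that $B$ issued after its $t$-th stop:
$$\begin{aligned}E_h^k+\mathrm{gap}_h(y_h^k)&\le\sum_{i\le t}\alpha_t^i(2\overline Y_i-\underline Y_i)+3b_t+12r-Q_h^\star(y_h^k)\\&\le\sum_{i\le t}\alpha_t^iE_{\tau_i}^{k_i}+4b_t+16r.\end{aligned}$$

Put $A=m\sigma^2H\iota$. Then $\sum_{t\le n}4b_t\le8\sqrt{An}\le rn+16A/r$, and $2H\le2A/r$ because $r\le\sigma$. Summing over the stops in $B$ and using Lemma 2 gives
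$$\sum_{i\le n}\big(E_h^{k_i}+\mathrm{gap}_h(y_h^{k_i})\big)\le\Big(1+\frac1H\Big)\sum_{i\le n}E_{\tau_i}^{k_i}+17rn+\frac{18A}r.$$

Multiply by $w_h=(1+1/H)^{2h-2}\in[1,e^2]$, and sum over $h$ and $B\in\mathcal P_h$. Each stop is the successor of at most one stop, and $(1+1/H)w_h\le\frac H{H+1}w_\tau$ whenever $\tau>h$. Moving the excesses to the left therefore gives
$$\sum_{\rm stops}w_h\Big(\frac{E_h^k}{H+1}+\mathrm{gap}_h(y_h^k)\Big)\le17e^2\sum_{\rm stops}r(B_h^k)+18e^2A\sum_h\sum_{B\in\mathcal P_h}\frac1{r(B)}.$$
The lemma follows, since all nonzero gaps occur at stops, $17e^2<128$ and $18e^2<134$. ∎

### A.3 Proof of Theorem 1

**Lemma 7.** *Let $0\le g_h\le2\sigma$ and let $r_0\ge\sigma2^{-J}$ be a scale. There is a pruning $\mathcal P_h$ whose cells have scale at least $r_0$, with at most $N_r^{\rm pack}(Z_{h,r}(g))$ cells of each scale $r$, such that for $y\in B\in\mathcal P_h$,*
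$$128\,r(B)\le\tfrac12g_h(y)+128\,r_0\mathbf 1[g_h(y)\le256r_0].\tag{4}$$

*Proof.* Start from the root. Replace a cell $B$ by its children whenever $r(B)>r_0$ and some $y\in B$ has $g_h(y)\le256r(B)$. For a point $y$ of a final cell $B$, either $g_h(y)>256r(B)$, or else $r(B)=r_0$ and the indicator equals one. This proves (4).

The parent of a final cell of scale $r$ contains a point with $g_h\le512r$. That point is within $4r$ of the parent's center, which is within $2r$ of the cell's center. The centers of the final cells of scale $r$ thus form an $r$-packing of $Z_{h,r}(g)$. The count also holds for the root, because $Z_{h,\sigma}(g)=\mathcal Y$. ∎

Since $N_\sigma(g)=H$, the sums in both theorems are at least $\sigma H\iota$, and they absorb additive terms of that order. At the scale $r=\sigma2^{-J}$ we have $Krp_r(g)\le\sigma H$. It therefore suffices to treat $r_0\ge\sigma2^{-J}$.

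Apply Lemma 1 to the prunings of Lemma 7, in the short mode for $(f,1)$ and in the long mode for $(f+\frac\mu{3H},H)$. In the long mode, the margin contributes $\mu_h(x_h^k)/(6H)\le E_h^k/(H+1)$ to (4) at each stop. This is cancelled by the left side of Lemma 1. In both cases,
$$G\le\tfrac12F+128I+\Gamma,\tag{5}$$
where
$$F=\sum_{k,h}f_h(y_h^k),\qquad I=r_0\sum_{k,h}\mathbf 1[g_h(y_h^k)\le256r_0],\qquad\Gamma=134\,m\sigma^2H\iota\sum_{r\ge r_0}\frac{N_r(g)}r.$$

Each of $G$, $F$, $I$ and $\mathrm{Reg}(K)$ is a sum over episodes of terms in $[0,\sigma H]$. Condition the $k$-th term on the past, $\pi_k$ and $\nu_k$, and write a bar for the sum of these conditional means. Then
$$\overline{\mathrm{Reg}}=\bar G,\qquad\bar F\le\bar G,\qquad\bar I\le Kr_0p_{r_0}(g).$$

Apply Lemma 3(b) with $\epsilon=1/4$ to all four sums. The total failure probability is at most $8e^{-\iota}\le\delta/2$. Inequality (5) becomes
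$$\tfrac34\bar G\le\tfrac58\bar G+160Kr_0p_{r_0}(g)+\Gamma+O(\sigma H\iota).$$
Rearranging bounds $\bar G$. Both $\mathrm{Reg}(K)$ and $G$ are at most $\frac54\bar G+4\sigma H\iota$, which proves the theorem. ∎

By (2), the regret measured with realized rewards equals $G-\sum_{k,h}\xi_h^k$. Lemma 3(a) bounds the last sum in absolute value by $\sigma\sqrt{HK\iota}$, with failure probability at most $\delta/8$.

### A.4 Proof of Theorem 2

Fix a stage $h$ and a cell $B$ of scale $r$. Write $y_i=y_h^{k_i}$, $P=P_h$ and $T=T_h$. The functions $W_i$ are 1-Lipschitz for $D_{\mathcal S}$ and nonincreasing in $i$. They satisfy $W_i\le\overline V_{h+1}^{k_i}$, and $W_i$ is known before the outcome of the $i$-th visit.

**Lemma 8.** *With probability at least $1-\delta/4$, every issued bound satisfies, for all $y\in B$,*
$$TW_v(y)\le U_t\le(1-2\eta)TW_v(y)+2\eta\,TW_u(y)+2c_t+24r.\tag{6}$$

*Proof.* As in Lemma 4, we index a cell by its level and the episode of its first visit. Visits that do not occur contribute zero to the sums below.

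The first average in $U_t$ has at least $t/2$ terms. By Lemma 3(a), it is within $\sigma\sqrt{\iota/t}$ of $\operatorname{avg}_iTW_u(y_i)$. By Assumption 2, the latter is within $4r$ of $TW_u(y)$.

Let $\phi=W_u-W_v\ge0$. Let $\hat\phi$ and $\bar\phi$ be the averages of $\phi(x_i')$ and $P\phi(y_i)$ over $v\le i\le t$. This window has at least $\eta t$ terms. Apply Lemma 3(b) with $\epsilon=\eta$ to $\phi(x_i')-\inf\phi\in[0,2\sigma]$. With $e_t=2\sigma\iota/(\eta^2t)$, we obtain $|\hat\phi-\bar\phi|\le\eta\bar\phi+e_t$. Hence
$$(1-2\eta)\bar\phi-e_t\le(1-\eta)\hat\phi\le\bar\phi+e_t.$$
The function $P\phi=TW_u-TW_v$ is 2-Lipschitz, so $|\bar\phi-P\phi(y)|\le8r$.

Substituting these estimates into $U_t$ gives (6). We used Lemma 3 at most $2HK^3$ times. ∎

On this event, $\overline Q_h^k\ge Q_h^\star$ for all $k$ and $h$, by induction on $k$. Indeed, optimism through episode $k_v$ and the Lipschitz property of $V_{h+1}^\star$ give $W_v\ge V_{h+1}^\star$. Then (6) gives $U_t\ge Q_h^\star$ on $B$.

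**Summing within a cell.** Suppose $B$ is visited $n$ times. Fix $y\in B$, and let $d_i=TW_i(y)-Q_h^\star(y)$. This sequence is nonnegative and nonincreasing. By (6), for $1\le t<n$,
$$(\overline Q_h^{k_{t+1}}-Q_h^\star)(y_{t+1})\le(1-2\eta)d_{\lceil(1-\eta)t\rceil}+2\eta\,d_{\lceil t/2\rceil}+2c_t+28r.$$
At the first visit the left side is at most $H$.

For $\lambda\in(0,1]$ we have $\sum_{t\le n}d_{\lceil\lambda t\rceil}\le\lambda^{-1}\sum_{i\le n}d_i$. To see this, write $(d_i)_{i\le n}$ as a nonnegative combination of the sequences $\mathbf 1[i\le s]$ with $s\le n$, and note that $\lceil\lambda t\rceil\le s$ for at most $s/\lambda$ values of $t$. The terms involving $d$ therefore sum to at most $(1+4\eta)\sum_id_i$.

Since $TW_i-Q_h^\star$ is 2-Lipschitz and $W_i\le\overline V_{h+1}^{k_i}$,
$$d_i\le P(\overline V_{h+1}^{k_i}-V_{h+1}^\star)(y_i)+8r.$$
Using $1+\log K\le\iota$, we also have
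$$\sum_{t\le n}2c_t\le4\sigma\sqrt{\iota n}+256\sigma H^2\iota^2\le rn+\frac{4\sigma^2\iota}r+256\sigma H^2\iota^2.$$
Combining these bounds with $1+4\eta\le3/2$ gives
$$\sum_{i\le n}(\overline Q_h^{k_i}-Q_h^\star)(y_i)\le(1+4\eta)\sum_{i\le n}P(\overline V_{h+1}^{k_i}-V_{h+1}^\star)(y_i)+41rn+\psi(r),\tag{7}$$
where $\psi(r)=4\sigma^2\iota/r+257\sigma H^2\iota^2$.

**Summing over stages.** Let $S_h=\sum_k(\overline V_h^k-V_h^\star)(x_h^k)\ge0$ and $G_h=\sum_k\mathrm{gap}_h(y_h^k)$. Since play is greedy, the left sides of (7) sum over a pruning $\mathcal P_h$ to $S_h+G_h$.

Apply Lemma 3(b) with $\epsilon=\eta$ to the positive parts of $(\overline V_{h+1}^k-V_{h+1}^\star)(x_{h+1}^k)$, which lie in $[0,H]$. By optimism, outside an additional event of probability $2He^{-\iota}\le\delta/8$, we have for all $h$
$$(1-\eta)\sum_kP_h(\overline V_{h+1}^k-V_{h+1}^\star)(y_h^k)\le S_{h+1}+8H^2\iota.$$
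With $\gamma=(1+4\eta)/(1-\eta)$, it follows that
$$S_h+G_h\le\gamma S_{h+1}+8\gamma H^2\iota+41\sum_kr(B_h^k)+\sum_{B\in\mathcal P_h}\psi(r(B)).$$

Multiply by $\gamma^{h-1}$ and sum over $h$. The terms $S_h$ telescope, $S_{H+1}=0$, and $\gamma^H\le\frac87e^{1/2}<2$. Also $16H^2\iota\le\psi(r)$ at every scale. Therefore
$$G\le82\sum_{k,h}r(B_h^k)+3\sum_h\sum_{B\in\mathcal P_h}\psi(r(B)).$$
Lemma 7 with $g=f$ now gives (5) with $\Gamma=3\sum_{r\ge r_0}N_r(f)\psi(r)$. The rest of Appendix A.3 applies unchanged and proves the first claim.

For the second claim, use $p_{r_0}(f)\le H$ and $N_r(f)\le cHr^{-z}$, and take $r_0$ within a factor of two of $K^{-1/(z+2)}$. ∎

### A.5 Proofs of the corollaries

**Corollary 1.** With $(g,m)=(f,1)$, Theorem 1 gives $\tilde O(HKr_0+H^2r_0^{-z-1})$. If $K\ge H$, take $r_0$ within a factor of two of $(H/K)^{1/(z+2)}$. If $K<H$, the trivial bound $HK$ suffices. ∎

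**Corollary 2.** Take $f=0$, $g=\mu/(3H)$ and $m=H$. The density bound and (1) give $p_r(g)=O(H(Hr)^\beta)$.

Each $\mathrm{gap}_h(\cdot,a)$ is 2-Lipschitz, and hence so is $\mu_h$. Consider the points of an $r$-packing of $Z_{h,r}(g)$ that share one action. The open balls of radius $r/2$ around their states are disjoint. Within the cube, each has volume at least $(r/2)^d$ and lies in $\{\mu_h\le1536Hr+13r\}$. Thus (1) gives $N_r(g)=O(H(Hr)^\beta r^{-d})$.

Theorem 1 now yields $\tilde O(H^{1+\beta}Kr_0^{1+\beta}+H^{3+\beta}r_0^{\beta-d-1})$. Take $r_0$ within a factor of two of $K^{-1/(d+2)}$. ∎

### A.6 Proof of Proposition 1

Let $n=\lceil K^{1/(d+2)}\rceil$, $\epsilon=1/n$ and $w=\lceil n^{1-\beta}\rceil/n$. Then $\epsilon^\beta\le w\le\min\{1,2\epsilon^\beta\}$. Tile the slab $[0,w]\times[0,1]^{d-1}$ with cubes of side $\epsilon$.

For each stage $h$ and cube $U$, draw an independent uniform sign $\theta_{h,U}$. Set $\Delta_h(x)=\frac14\theta_{h,U}\operatorname{dist}(x,\partial U)$ on $U$. Outside the slab, let $\Delta_h(x)$ be one quarter of the distance to the slab. The two actions have Bernoulli rewards with means $\frac12$ and $\frac12+\Delta_h(x)$. Every state is drawn uniformly, independently of the past.

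The function $\Delta_h$ is $\frac14$-Lipschitz and bounded by $\frac14$, and $T_hW$ is the mean reward plus a constant. Both assumptions therefore hold, with the metric of Corollary 2 and $D_{\mathcal S}=\|\cdot\|_\infty$. Since $\mu_h=|\Delta_h|$,
$$\operatorname{vol}\{\mu_h\le s\}\le w\min\{1,8ds/\epsilon\}+\min\{1,4s\}\le(16d+4)s^\beta.$$

A cube is visited $K\epsilon^d$ times in expectation at a given stage, and $|\Delta_h|\le\epsilon/8$ on it. By the chain rule, flipping one sign changes the law of the interaction by KL divergence at most $K\epsilon^d\cdot\epsilon^2/2\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Hence, at any fixed $x$ in the interior of a cube, $\pi_k$ chooses the worse action at stage $h$ with probability at least $1/4$, averaged over the signs. The state $x_h^k$ is uniform and independent of $\pi_k$ and the signs. Moreover, $|\Delta_h|\ge\epsilon/16$ on a $2^{-d}$ fraction of each cube. The expected gap of every step is thus at least $2^{-d-6}w\epsilon$.

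Sum over the $HK$ steps and use $w\ge\epsilon^\beta$ and $\epsilon\ge\frac12K^{-1/(d+2)}$. The stated bound holds on average over the signs, and so it holds for some choice of them. ∎
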